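\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Er}{\mathbf{E}}
\newcommand{\Gr}{\mathbf{G}}
\newcommand{\hX}{\widehat{\mathbf{X}}}
\newcommand{\hY}{\widehat{\mathbf{Y}}}
\newcommand{\hZ}{\widehat{\mathbf{Z}}}
\newcommand{\bX}{\overline{\mathbf{X}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tL}{\widetilde{L}}
\newcommand{\tmu}{\widetilde{\mu}}
\newcommand{\ua}{\underline{\alpha}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Convergence Proof for a Line-search-free Adaptive Decentralized Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study ADOLF, the decentralized method of Chen, Kuruzov, and Scutari, which computes its stepsize from past gradients without a line-search. Their main theorem states that, for convex and locally smooth losses, the iterates converge to a saddle point and their averages attain a sublinear rate. We give a short, self-contained proof under the same hypotheses. The idea is to measure both the primal and the dual step at the extrapolated point. The coupling terms then cancel, and the stepsize rule bounds the one remaining error by a convex combination. A single lemma, with no parameter to tune, suffices, and the ergodic rate improves from $\mathcal{O}(1/k)$ to $o(1/k)$. The same lemma gives the linear rate for strongly convex losses, under hypotheses that the original proof uses implicitly and that we state.
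\end{abstract}

\section{Introduction}
A connected network of $m\geq 2$ agents is to solve
\begin{equation}
\label{eq:problem}\tag{P}
\min_{x\in\mathbb{R}^d} f(x):=\frac1m\sum_{i=1}^m f_i(x),
\end{equation}
where the loss $f_i$ is private to agent $i$, convex, and only \textit{locally} smooth. Since no global Lipschitz constant is available, the stepsize has to be found along the way.

The method ADOLF~\cite[Alg.~1]{cks} does this with one exchange of vectors between neighbors and one global scalar averaging step per iteration. Its main guarantee~\cite[Thm.~1]{cks} is convergence of the iterates, with an ergodic complexity of $\mathcal{O}(\tL/\varepsilon)$, where $\tL$ is the smoothness constant on the convex hull of the trajectory. A companion result~\cite[Thm.~2]{cks} gives a linear rate under strong convexity. This paper simplifies the proofs; the method is unchanged.

\subsection{Literature review}
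In {\bf centralized} optimization, stepsizes of this kind are due to Malitsky and Mishchenko~\cite{mm20}. So is the form of the Lyapunov function, which adds the last displacement and the previous function gap to the distance from a solution. Vladarean, Malitsky, and Cevher~\cite{vmc} carried both over to the Condat--V\~u splitting~\cite{condat,vu}. Their analysis is the closest one to that of~\cite{cks}. It covers a constant ratio of dual to primal stepsizes, with a different stepsize formula and different ergodic weights. Proximal and ADMM variants appear in~\cite{ltsp,mm24,alia}.

In {\bf decentralized} optimization, adaptivity has also been obtained by backtracking, e.g.,~\cite{datos}, and more recently by a golden-ratio scheme~\cite{soe}. These are different algorithms. We know of no proof for ADOLF other than the original one.

The proofs in~\cite{cks,vmc} follow the same route. Expanding the primal and dual distances leaves a product of the primal and dual increments. This product is split by Young's inequality with an iteration-dependent weight, which must then be fitted to the stepsize by solving a quadratic inequality. In~\cite{cks}, the main theorem rests on four lemmas (Lemmas 2 and 5--7 there) and needs a second variable Young weight for the consensus error. The linear rate needs a second Lyapunov function and a comparison of four contraction factors.

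We borrow several ideas. The Lyapunov function is that of~\cite{cks,vmc,mm20}. Measuring a step at an intermediate point, up to a relative error, is the principle of the hybrid extragradient method of Solodov and Svaiter~\cite{ss}. Keeping the error inside one squared norm is done for adaptive proximal gradient methods in~\cite{ltsp,mm24}. The cluster-point argument is classical~\cite{opial}, and little-$o$ rates for last iterates of splitting methods can be found in~\cite{davis}.

\subsection{Main contributions}
\textit{1. One descent lemma, with nothing to tune.}
The extrapolated point used by the dual update is also a prediction of the next primal iterate. When both updates are measured there, no product of increments appears. The stepsize rule then says only that two weights sum to at most one (Lemma~\ref{lem:descent}).

\textit{2. The main theorem, with a sharper rate.}
The remainder in Lemma~\ref{lem:descent} bounds the consensus error by the triangle inequality. Both parts of~\cite[Thm.~1]{cks} follow by summation. Writing Jensen's inequality with a tangent plane also gives the rate $o(1/k)$ (Theorem~\ref{thm:convex}). The complete proof consists of Sec.~\ref{sec:steps}, identity~\eqref{eq:error}, and Appendices~\ref{app:lemma} and~\ref{app:convex}.

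\textit{3. The linear rate from the same function.}
Under strong convexity the remainder dominates a multiple of the Lyapunov function, so no second function is needed (Theorem~\ref{thm:linear}). This companion result carries three qualifications relative to the wording of~\cite[Thm.~2]{cks}, listed after its statement. We do not treat the variant with agent-dependent stepsizes in~\cite[Sec.~III]{cks}.

\section{Algorithm and Convergence Analysis}
We work under the following conditions.

\begin{assumption}[Losses]
\label{ass:f}
Each $f_i:\mathbb{R}^d\to\mathbb{R}$ is differentiable and $\mu$-strongly convex, with $\mu\geq0$, and $\nabla f_i$ is Lipschitz on bounded sets. Problem~\eqref{eq:problem} has a solution.
\end{assumption}

\begin{assumption}[Network]
\label{ass:W}
The matrix $W\in\mathbb{R}^{m\times m}$ is symmetric, $0\preceq W\preceq I$, and $\mathrm{null}(I-W)=\mathrm{span}(\mathbf{1})$.
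\end{assumption}

This covers the choice in~\cite{cks}, namely $W=(1-c)I+c\widetilde W$ with $c\in(0,1/2)$ and $\widetilde W$ a symmetric, doubly stochastic gossip matrix of a connected graph. Set $A:=(I-W)^{1/2}$, whose operator norm is at most one, and let $\lambda_2(W)<1$ be the second largest eigenvalue of $W$.

For $\X\in\mathbb{R}^{m\times d}$ with rows $x_i^\top$, let $F(\X):=\sum_i f_i(x_i)$. We use the Frobenius inner product and norm. The saddle points of the Lagrangian $F(\X)+\langle A\X,\Y\rangle$ are the solutions of
\begin{equation}
\label{eq:kkt}
A\X^*=0,\qquad \nabla F(\X^*)+A\Y^*=0 .
\end{equation}
One exists: if every row of $\X^*$ is the same minimizer of $f$, the rows of $\nabla F(\X^*)$ sum to zero, so this matrix is in the range of $A$. Given a saddle point, define
\begin{align*}
H(\X)&:=F(\X)-F(\X^*)+\langle A\Y^*,\X-\X^*\rangle,\\
P(\X)&:=\langle\nabla F(\X)-\nabla F(\X^*),\X-\X^*\rangle .
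\end{align*}
The gap $H$ is convex, with gradient $\nabla F(\X)-\nabla F(\X^*)$, and $H(\X^*)=0$. Hence $0\leq H\leq P$.

\subsection{The method and its stepsizes}
\label{sec:steps}
Algorithm~\ref{alg} states ADOLF in primal--dual form. The agents store $\D^k:=A\Y^k$ in place of $\Y^k$, so they only multiply by $A^2=I-W$. Throughout,
\[
d_k:=\|\X^k-\X^{k-1}\|,\qquad s_k:=\sigma_k\alpha_k^2 .
\]

\begin{algorithm}[t]
\caption{ADOLF~\cite{cks}}
\label{alg}
\textbf{Data:} $\X^{-1},\X^0\in\mathbb{R}^{m\times d}$; $\Y^0=0$; $\alpha_0>0$; $\gamma_0=1$; $c_1,c_2\in(0,1]$; weights $\sigma_k>0$; growth policies $\pi_k$.

\smallskip
For $k=0,1,\ldots$ do the following.

\smallskip
\texttt{(S.1) Stepsize} (for $k\geq1$): let
\[
L_k=\|\nabla F(\X^k)-\nabla F(\X^{k-1})\|/d_k,
\]
with $L_k=0$ if $d_k=0$. Set
\begin{equation}
\label{eq:rule}
\begin{aligned}
\alpha_k=\min\Big\{&\Big(\sqrt{L_k^2+2\sigma_k/c_1}+L_k\Big)^{-1},\\
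&\sqrt{1+c_2\gamma_{k-1}}\,\alpha_{k-1},\ \pi_k(\alpha_{k-1})\Big\}
\end{aligned}
\end{equation}
and $\gamma_k=\alpha_k/\alpha_{k-1}$.

\smallskip
\texttt{(S.2) Updates:}
\begin{subequations}
\label{eq:updates}
\begin{align}
\Z^k&=\X^k+\gamma_k(\X^k-\X^{k-1}),\label{eq:Z}\\
\Y^{k+1}&=\Y^k+\sigma_k\alpha_kA\Z^k,\label{eq:Y}\\
\X^{k+1}&=\X^k-\alpha_k(\nabla F(\X^k)+A\Y^{k+1}).\label{eq:X}
\end{align}
\end{subequations}
\end{algorithm}

We use three consequences of~\eqref{eq:rule}. First, removing the square root shows that the bound imposed by its first entry is equivalent to
\begin{equation}
\label{eq:weights}
2\alpha_kL_k+2s_k/c_1\leq1\qquad(k\geq1).
\end{equation}
Second, its middle entry and induction from $\gamma_0=1$ give
\begin{equation}
\label{eq:gamma}
\gamma_{k+1}^2\leq1+c_2\gamma_k,\qquad \gamma_k\leq1+c_2\leq2 .
\end{equation}
Third, suppose that $\pi_k(x)\geq x$ and that the first entry is always at least some $a>0$. The other two entries are at least $\alpha_{k-1}$, and $\gamma_t\geq1+\log\gamma_t$. Therefore
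\begin{equation}
\label{eq:lower}
\begin{gathered}
\alpha_k\geq\ua:=\min\{\alpha_0,a\},\\
\theta_k:=\sum_{t=0}^{k-1}\gamma_t\geq k+\log\frac{\alpha_{k-1}}{\alpha_0}\geq k-\log\frac{\alpha_0}{\ua}.
\end{gathered}
\end{equation}

\subsection{Descent at the extrapolated point}
Let $k\geq1$. Since $\gamma_k\alpha_{k-1}=\alpha_k$, the previous primal update turns~\eqref{eq:Z} into
\begin{equation}
\label{eq:predict}
\Z^k=\X^k-\alpha_k(\nabla F(\X^{k-1})+A\Y^k).
\end{equation}
Thus $\Z^k$ is the step~\eqref{eq:X} taken along the previous direction. Its error $\Er^k:=\X^{k+1}-\Z^k$ is, by~\eqref{eq:Y},
\begin{equation}
\label{eq:error}
\Er^k=-\alpha_k\big(\nabla F(\X^k)-\nabla F(\X^{k-1})\big)-s_kA^2\Z^k .
\end{equation}
The two terms of~\eqref{eq:error} correspond to the two weights in~\eqref{eq:weights}. This is the observation behind the next lemma.

Write $H_k:=H(\X^k)$ and $P_k:=P(\X^k)$, and define the nonnegative quantities
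\begin{align*}
V_k:={}&\|\X^k-\X^*\|^2+\frac{1}{\sigma_k}\|\Y^k-\Y^*\|^2\\
&+\tfrac12d_k^2+2\gamma_k\alpha_kH_{k-1},\\
R_k:={}&(1-c_1)s_k\big(d_k^2+\|A\Z^k\|^2\big)+2(1-c_2)\gamma_k\alpha_kP_k .
\end{align*}

\begin{lemma}
\label{lem:descent}
Under Assumptions~\ref{ass:f} and~\ref{ass:W}, for every saddle point and every $k\geq1$,
\[
V_{k+1}\leq q_k(V_k-R_k),\qquad q_k:=\max\{1,\sigma_k/\sigma_{k+1}\}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemma}.
\end{proof}

Descent starts at $k=1$, so $\alpha_0$ and $\X^{-1}$ are unrestricted.

\subsection{Convergence guarantees}
Let $\mathcal{C}$ be the closed convex hull of $\{\X^t\}_{t\geq-1}$, and let $\tL>0$ be a Lipschitz constant of $\nabla F$ on $\mathcal{C}$.

\subsubsection{Convex losses---Sublinear rate}
The tuning is that of~\cite[Assumption~4]{cks}.

\begin{assumption}
\label{ass:convex}
For all $k$ and all $x\geq0$, we have $0<\sigma_k\leq\sigma_{k+1}\leq\overline\sigma<\infty$ and $\pi_k(x)\geq x$.
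\end{assumption}

The merit function and the averages are also those of~\cite{cks}:
\[
\M(\X):=H(\X)+\|A\X\|^2,\qquad
\bX^k:=\frac1{\theta_k}\sum_{t=0}^{k-1}\gamma_t\X^t .
\]

\begin{theorem}[sublinear rate]
\label{thm:convex}
Run Algorithm~\ref{alg} under Assumptions~\ref{ass:f}--\ref{ass:convex}, with $c_1\in(0,1)$. Then $\mathcal{C}$ is compact, \eqref{eq:lower} holds with $a=\big((\tL^2+2\overline\sigma/c_1)^{1/2}+\tL\big)^{-1}$, and we have the following.

\textbf{(a)} \texttt{sequence convergence}: For some saddle point $(\X^\infty,\Y^\infty)$,
\[
\X^k\to\X^\infty,\quad\Y^k\to\Y^\infty,\quad\D^k\to A\Y^\infty .
\]

\textbf{(b)} \texttt{sublinear rate}: Let $c_2\in(0,1)$ and fix any saddle point. Then $\M(\bX^k)\leq B/\theta_k$ for all $k\geq1$, where
\begin{equation}
\label{eq:B}
B:=\M(\X^0)+\frac{V_1}{2(1-c_2)\ua}+\frac{10\,V_1}{(1-c_1)\sigma_0\ua^2}.
\end{equation}
Moreover, $k\,\M(\bX^k)\to0$. In particular,
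\begin{equation}
\label{eq:complexity}
\M(\bX^k)\leq\varepsilon\quad\text{for all }k\geq N_\varepsilon=\mathcal{O}(\tL/\varepsilon),
\end{equation}
and one may take $N_\varepsilon=\tL/\varepsilon$ for all sufficiently small $\varepsilon$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:convex}.
\end{proof}

Part (a) and~\eqref{eq:complexity} are the assertions of~\cite[Thm.~1]{cks}. Complexity bounds refer to $\varepsilon\to0$ for a given run. The bound valid for every $k$ contains a term of order $\ua^{-2}$, which is quadratic in $\tL$. The same is true of the constant obtained in~\cite[App.~B]{cks}, where the coefficient of $\|A\X^k\|^2$ in the descent inequality is at most $\sigma_0\ua^2$. The little-$o$ estimate removes this term from the asymptotic complexity.

\subsubsection{Strongly convex losses---Linear rate}
Now let $\mu>0$, and let $(\X^*,\Y^*)$ be the unique saddle point with $\Y^*$ in the range of $A$. We include $\X^*$ among the points generating $\mathcal{C}$; this changes nothing once $\X^k\to\X^*$ is known. Let $\tmu\in(0,\tL]$ be a strong convexity constant of $F$ on $\mathcal{C}$, and set $\widetilde\kappa:=\tL/\tmu$.

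\begin{assumption}
\label{ass:strong}
For some $\sigma\in(0,c_1/2)$, $\beta_1\geq1$, and $\beta_2>0$, and for all $k$ and all $x\geq0$,
\[
\sigma_k=\frac{\sigma}{\alpha_k^2},\qquad
x\leq\pi_k(x)\leq\Big(\frac{k+\beta_1}{k+1}\Big)^{\beta_2}x .
\]
\end{assumption}

Here $s_k=\sigma$. As in~\cite[Remark~1]{cks}, the first entry of~\eqref{eq:rule} is then read as $(1/2-\sigma/c_1)/L_k\in(0,\infty]$, the bound on $\alpha_k$ given by~\eqref{eq:weights}.

\begin{theorem}[linear convergence]
\label{thm:linear}
Run Algorithm~\ref{alg} under Assumptions~\ref{ass:f}, \ref{ass:W}, and~\ref{ass:strong}, with $\mu>0$ and $c_1,c_2\in(0,1)$. Suppose that $\tL<\infty$, and let $\ell\geq\tL$ satisfy
\begin{equation}
\label{eq:coco}
\|\nabla F(\X)-\nabla F(\X^*)\|^2\leq\ell\,P(\X)\quad\text{on }\mathcal{C}.
\end{equation}

\textbf{(a)} \texttt{sequence convergence}: $\X^k\to\X^*$, $\Y^k\to\Y^*$, and $\D^k\to A\Y^*$.

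\textbf{(b)} \texttt{linear rate}: $\|\X^k-\X^*\|^2\leq\varepsilon$ for all
\[
k\geq N_\varepsilon=\mathcal{O}\Big(\frac{\ell/\tmu}{1-\lambda_2(W)}\log\frac1\varepsilon\Big).
\]
As $\varepsilon\to0$, the implied constant depends only on $c_1$, $c_2$, $\sigma$, and $\min\{1,\alpha_0\tL\}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:linear}.
\end{proof}

With $\ell=\tL$, so that $\ell/\tmu=\widetilde\kappa$, this is the rate of~\cite[Thm.~2]{cks}. Our statement makes explicit three conditions on which the proof in~\cite[App.~C]{cks} also relies. They do not affect Theorem~\ref{thm:convex}.

\textit{\textbf{(i)} The bound $\pi_k(x)\geq x$.} It is absent from~\cite[Assumption~5]{cks}, but some lower bound is necessary. Take $\pi_k(x)=x/2$, $\alpha_0<1$, $f_i(x)=\|x\|^2/2$, and a consensual start $\X^{-1}=\X^0\neq0$. Then $\X^{k+1}=(1-\alpha_k)\X^k$ with summable $\alpha_k<1$, so $\X^k\not\to0$.

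\textit{\textbf{(ii)} Finiteness of $\tL$.} The statement in~\cite{cks} takes the trajectory to be compact. The boundedness argument of the convex case does not supply this, because $q_k>1$ whenever the stepsize grows. We have $\tL<\infty$ if the iterates are bounded, if the losses are globally smooth, or if $\beta_1=1$ (then $q_k=1$). We have not proved it for all locally smooth losses when $\beta_1>1$.

\textit{\textbf{(iii)} The value of $\ell$.} The proof in~\cite{cks} uses cocoercivity on $\mathcal{C}$ with constant $\tL$. By~\cite[Thm.~3.1]{pv}, a convex function $\phi$ with $\ell$-Lipschitz gradient on an open convex set satisfies
\[
\|\nabla\phi(u)-\nabla\phi(v)\|^2\leq\ell\langle\nabla\phi(u)-\nabla\phi(v),u-v\rangle
\]
on that set. By continuity, $\ell=\tL$ is therefore valid whenever $\mathcal{C}$ has nonempty interior. On lower-dimensional sets the two constants can differ: for $(u_1+nu_2)^2/2$ on the line $u_2=0$, they are $\sqrt{1+n^2}$ and $1+n^2$. In every case one may take for $\ell$ the Lipschitz constant on any open convex set containing $\mathcal{C}$, or $\ell=\widetilde\kappa\tL$.

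\begin{thebibliography}{99}
\bibitem{cks} X.~Chen, I.~Kuruzov, and G.~Scutari, ``A line-search-free method for adaptive decentralized optimization,'' arXiv:2605.00711, 2026.
\bibitem{mm20} Y.~Malitsky and K.~Mishchenko, ``Adaptive gradient descent without descent,'' in \textit{Proc. ICML}, 2020.
\bibitem{vmc} M.-L.~Vladarean, Y.~Malitsky, and V.~Cevher, ``A first-order primal-dual method with adaptivity to local smoothness,'' in \textit{Proc. NeurIPS}, 2021; arXiv:2110.15148.
\bibitem{condat} L.~Condat, ``A primal--dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms,'' \textit{J. Optim. Theory Appl.}, vol.~158, pp.~460--479, 2013.
\bibitem{vu} B.~C.~V\~u, ``A splitting algorithm for dual monotone inclusions involving cocoercive operators,'' \textit{Adv. Comput. Math.}, vol.~38, pp.~667--681, 2013.
\bibitem{ltsp} P.~Latafat, A.~Themelis, L.~Stella, and P.~Patrinos, ``Adaptive proximal algorithms for convex optimization under local Lipschitz continuity of the gradient,'' arXiv:2301.04431, 2023.
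\bibitem{mm24} Y.~Malitsky and K.~Mishchenko, ``Adaptive proximal gradient method for convex optimization,'' in \textit{Proc. NeurIPS}, 2024.
\bibitem{alia} U.~Jang, K.~Sun, W.~Yin, and E.~K.~Ryu, ``ALiA: Adaptive linearized ADMM,'' arXiv:2602.15000, 2026.
\bibitem{datos} X.~Chen, I.~Kuruzov, and G.~Scutari, ``Adaptive decentralized composite optimization via three-operator splitting,'' arXiv:2602.17545, 2026.
\bibitem{soe} S.~Soe, ``An adaptive primal--dual algorithm with an application to distributed convex optimisation,'' arXiv:2612.10517, 2026.
\bibitem{ss} M.~V.~Solodov and B.~F.~Svaiter, ``A hybrid approximate extragradient--proximal point algorithm using the enlargement of a maximal monotone operator,'' \textit{Set-Valued Anal.}, vol.~7, pp.~323--345, 1999.
\bibitem{opial} Z.~Opial, ``Weak convergence of the sequence of successive approximations for nonexpansive mappings,'' \textit{Bull. Amer. Math. Soc.}, vol.~73, pp.~591--597, 1967.
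\bibitem{davis} D.~Davis, ``Convergence rate analysis of primal-dual splitting schemes,'' \textit{SIAM J. Optim.}, vol.~25, 2015; arXiv:1408.4419.
\bibitem{pv} P.~P\'erez-Aros and E.~Vilches, ``An enhanced Baillon--Haddad theorem for convex functions defined on convex sets,'' \textit{Appl. Math. Optim.}, vol.~83, 2021; arXiv:1904.04885.
\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:descent}}
\label{app:lemma}
\begin{proof}
Put $\hX^k:=\X^k-\X^*$, $\hZ^k:=\Z^k-\X^*$, $\hY^k:=\Y^k-\Y^*$, and $\Gr^k:=\nabla H(\X^k)$. By~\eqref{eq:kkt}, $A\hZ^k=A\Z^k$ and the updates read
\begin{align*}
\hX^{k+1}-\hX^k&=-\alpha_k(\Gr^k+A\hY^{k+1}),\\
\hY^k&=\hY^{k+1}-\sigma_k\alpha_kA\hZ^k .
\end{align*}
For any $u,v,z$,
\[
\|u\|^2+\tfrac12\|u-v\|^2\leq\|v\|^2+2\|u-z\|^2+2\langle u-v,z\rangle,
\]
since the right side exceeds the left by $\frac12\|u+v-2z\|^2$. Apply this to $(u,v,z)=(\hX^{k+1},\hX^k,\hZ^k)$, and square the dual update:
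\begin{align*}
\|\hX^{k+1}\|^2+\tfrac12d_{k+1}^2\leq{}&\|\hX^k\|^2+2\|\Er^k\|^2\\
&-2\alpha_k\langle\Gr^k+A\hY^{k+1},\hZ^k\rangle,\\
\tfrac1{\sigma_k}\|\hY^{k+1}\|^2={}&\tfrac1{\sigma_k}\|\hY^k\|^2-s_k\|A\Z^k\|^2\\
&+2\alpha_k\langle A\hY^{k+1},\hZ^k\rangle .
\end{align*}
The coupling terms cancel in the sum, which is
\begin{equation}
\label{eq:sum}
\begin{aligned}
&\|\hX^{k+1}\|^2+\tfrac1{\sigma_k}\|\hY^{k+1}\|^2+\tfrac12d_{k+1}^2\\
&\quad\leq\|\hX^k\|^2+\tfrac1{\sigma_k}\|\hY^k\|^2\\
&\qquad+\underbrace{2\|\Er^k\|^2-s_k\|A\Z^k\|^2}_{\texttt{term I}}
-2\alpha_k\underbrace{\langle\Gr^k,\hZ^k\rangle}_{\texttt{term II}} .
\end{aligned}
\end{equation}

Let $w:=2s_k/c_1$. By~\eqref{eq:weights} and~\eqref{eq:error}, we have $w\in(0,1]$ and
\[
2\|\Er^k\|\leq(1-w)\,d_k+w\,c_1\|A\Z^k\| .
\]
The right side is a convex combination, so $4\|\Er^k\|^2\leq(1-w)d_k^2+wc_1^2\|A\Z^k\|^2$. As $1/c_1\geq1-c_1$, this gives
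\[
\texttt{term I}\leq\tfrac12d_k^2-(1-c_1)s_k\big(d_k^2+\|A\Z^k\|^2\big).
\]

Next, use the convexity of $H$, and then $P_k\geq H_k$ together with $(1-c_2)\gamma_k\leq1$, which follows from~\eqref{eq:gamma}:
\begin{align*}
\texttt{term II}&\geq P_k+\gamma_k(H_k-H_{k-1})\\
&\geq(1-c_2)\gamma_kP_k+(1+c_2\gamma_k)H_k-\gamma_kH_{k-1}.
\end{align*}

Insert both bounds into~\eqref{eq:sum}, and note that $\alpha_k(1+c_2\gamma_k)\geq\alpha_k\gamma_{k+1}^2=\gamma_{k+1}\alpha_{k+1}$. We find that $V_{k+1}$, with its weight $1/\sigma_{k+1}$ replaced by $1/\sigma_k$, is at most $V_k-R_k$. All its terms are nonnegative, so restoring the weight costs a factor of at most $q_k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:convex}}
\label{app:convex}
\begin{proof}
Here $q_k=1$. For every saddle point, Lemma~\ref{lem:descent} shows that $\{V_k\}_{k\geq1}$ is nonincreasing and that $\sum_{k\geq1}R_k\leq V_1$. Since $\sigma_k\leq\overline\sigma$, the sequence $\{(\X^k,\Y^k)\}$ is bounded. Hence $\mathcal{C}$ is compact, $L_k\leq\tL<\infty$, and~\eqref{eq:lower} holds with the stated $a$. Now $s_k\geq\sigma_0\ua^2$, and $\|A\X^k\|\leq\|A\Z^k\|+2d_k$ by~\eqref{eq:Z}. Therefore
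\begin{equation}
\label{eq:summable}
\begin{aligned}
\frac15\sum_{k\geq1}\|A\X^k\|^2&\leq\sum_{k\geq1}\big(d_k^2+\|A\Z^k\|^2\big)\\
&\leq\frac{V_1}{(1-c_1)\sigma_0\ua^2}.
\end{aligned}
\end{equation}

\textbf{(a)} By~\eqref{eq:summable}, $d_k\to0$, $A\X^k\to0$, and
\[
\|\nabla F(\X^{k-1})+A\Y^k\|=d_k/\alpha_{k-1}\to0 .
\]
So the limit $(\X^\infty,\Y^\infty)$ of a convergent subsequence satisfies~\eqref{eq:kkt}. Define $V_k$ with this saddle point. Its weights are bounded, since $\sigma_k\geq\sigma_0$, $\gamma_k\leq2$, and $2\sigma_0\alpha_k^2\leq1$ by~\eqref{eq:weights}. Thus $V_k\to0$ along the subsequence and, by monotonicity, along the whole sequence. This proves (a).

\textbf{(b)} We have $2(1-c_2)\ua\,\gamma_tH_t\leq R_t$ for $t\geq1$. Together with~\eqref{eq:summable} and $\gamma_t\leq2$, this gives
\[
\sum_{t\geq0}\gamma_t\M(\X^t)\leq B .
\]
The function $\M$ is nonnegative, convex, and continuously differentiable. Let
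\[
T_k(\X):=\M(\bX^k)+\langle\nabla\M(\bX^k),\X-\bX^k\rangle\leq\M(\X)
\]
be its tangent plane at $\bX^k$. Since $T_k$ is affine, for $0\leq n\leq k$,
\begin{equation}
\label{eq:tangent}
\begin{aligned}
\theta_k\M(\bX^k)&=\sum_{t<k}\gamma_tT_k(\X^t)\\
&\leq\sum_{t<n}\gamma_tT_k(\X^t)+\sum_{t\geq n}\gamma_t\M(\X^t).
\end{aligned}
\end{equation}
The choice $n=0$ gives $\M(\bX^k)\leq B/\theta_k$.

As $\theta_k\to\infty$, part (a) implies $\bX^k\to\X^\infty$, and so $\M(\X^\infty)=0$. Thus $\X^\infty$ minimizes $\M$, the gradient $\nabla\M(\X^\infty)$ vanishes, and $T_k\to0$ pointwise. Letting first $k\to\infty$ and then $n\to\infty$ in~\eqref{eq:tangent} yields $\theta_k\M(\bX^k)\to0$. By~\eqref{eq:lower}, $k\,\M(\bX^k)\to0$. In particular $\M(\bX^k)\leq\tL/k$ from some index $K$ on, and~\eqref{eq:complexity} holds with $N_\varepsilon=\max\{K,\tL/\varepsilon\}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:linear}}
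\label{app:linear}
\begin{proof}
We keep the notation of Appendix~\ref{app:lemma}. Now~\eqref{eq:lower} holds with $a=(1/2-\sigma/c_1)/\tL$. Set
\begin{gather*}
\delta:=1-\lambda_2(W),\qquad \nu:=\ua\tL\tmu/\ell,\\
\rho:=(1-c_1)(1-c_2)\sigma^2\nu\delta/19,
\end{gather*}
and note that $\nu\leq\min\{\ua\tmu,\tmu/\ell,1/2\}$. We claim that
\begin{equation}
\label{eq:dominate}
R_k\geq\rho\gamma_kV_k\qquad(k\geq2).
\end{equation}

If $d_k=d_{k-1}=0$, then~\eqref{eq:error} and~\eqref{eq:X} at index $k-1$ show that $(\X^k,\Y^k)$ satisfies~\eqref{eq:kkt}. Since $\Y^k$ is in the range of $A$, we get $V_k=0$, and~\eqref{eq:dominate} holds. Otherwise $L_k\geq\tmu$ or $L_{k-1}\geq\tmu$, so $\alpha_k\leq1/\tmu$ by~\eqref{eq:weights} and~\eqref{eq:gamma}. In this case we compare both sides of~\eqref{eq:dominate} with
\[
r:=\max\{\|\hX^k\|,\ d_k,\ \alpha_k\|\Gr^k\|\}.
\]

Strong convexity gives $\alpha_kP_k\geq\nu\|\hX^k\|^2$, and~\eqref{eq:coco} gives $\alpha_kP_k\geq\nu\alpha_k^2\|\Gr^k\|^2$. Since also $\nu\gamma_k\leq1$,
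\[
R_k\geq(1-c_1)(1-c_2)\sigma\nu\gamma_k\,r^2 .
\]

On the other hand, $\alpha_kL_k\leq1/2$ gives $\alpha_k\|\Gr^{k-1}\|\leq3r/2$. Hence, using $H\leq P$ and~\eqref{eq:predict},
\begin{align*}
\alpha_kH_{k-1}&\leq\alpha_k\|\Gr^{k-1}\|\,\|\hX^{k-1}\|\leq3r^2,\\
\alpha_k\|A\hY^k\|&\leq\gamma_kd_k+\alpha_k\|\Gr^{k-1}\|\leq7r/2 .
\end{align*}
As $\hY^k$ is in the range of $A$, we have $\delta\|\hY^k\|^2\leq\|A\hY^k\|^2$. With $\sigma\delta\leq1/2$, it follows that
\[
V_k\leq\Big(1+\frac{49}{4\sigma\delta}+\frac12+12\Big)r^2\leq\frac{19}{\sigma\delta}\,r^2 .
\]
This proves~\eqref{eq:dominate}.

Lemma~\ref{lem:descent} now gives $V_{k+1}\leq q_ke^{-\rho\gamma_k}V_k$ for $k\geq2$. With $\beta:=\beta_2(\beta_1-1)$, Assumption~\ref{ass:strong} gives $q_k=\max\{1,\gamma_{k+1}^2\}\leq e^{2\beta/(k+2)}$. Multiplying these inequalities,
\[
\|\hX^k\|^2+\frac{\ua^2}{\sigma}\|\hY^k\|^2\leq V_k\leq V_2\,k^{2\beta}e^{-\rho(\theta_k-\theta_2)} .
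\]
By~\eqref{eq:lower}, the right side is at most $e^{-\rho k/2}$ for all large $k$. Both assertions follow, with $N_\varepsilon=(2/\rho)\log(1/\varepsilon)$ for all sufficiently small $\varepsilon$.
\end{proof}

\end{document}
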